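\documentclass[aps,pra,10pt,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\ECP}{E_{C,\mathrm{PPT}}}
\newcommand{\ERinf}{E^{\infty}_{R,\mathrm{PPT}}}
\newcommand{\EB}{E^{1/2}_{N,2}}

\begin{document}

\title{Regularized Lower Bounds on Entanglement Cost in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semidefinite lower bounds on the entanglement cost are usually obtained by relaxing a regularized quantity to a single-copy one. We show that two of these regularized quantities can be evaluated directly. For every finite-dimensional bipartite state, the regularized relative entropy to the states with positive partial transpose (PPT) is given, up to additive error $\varepsilon$, by a semidefinite program of size polynomial in the dimension and in $1/\varepsilon$. The same holds for a smoothed negativity rate that is never below the tempered negativity. This gives a polynomial-size lower bound on the entanglement cost under PPT operations. It is positive on all non-PPT states and never below the logarithmic fidelity of binegativity. On explicit full-rank states, at small enough $\varepsilon$, it exceeds both the regularized relative entropy and the tempered negativity. The method also approximates the regularized Rains bound in polynomial time. The proof expresses each regularized quantity as the boundary derivative of a complex interpolation norm on one copy of the state. The polynomials have high degree, and we do not claim that the bound equals the cost.
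\end{abstract}

\maketitle

\emph{Introduction.}---
The entanglement cost of a bipartite state is the least rate at which maximally entangled pairs must be consumed to prepare many copies of it~\cite{BDSW}. Under local operations and classical communication (LOCC) it is the regularized entanglement of formation~\cite{HHT}, and the regularization cannot be dropped~\cite{Hastings}. A standard way to bound it from below is to allow the larger class of PPT operations~\cite{Rains,APE}. The cost under these operations is at least the regularized PPT relative entropy of entanglement $\ERinf$. This is again a limit over many copies of a nonadditive quantity~\cite{Aud01}.

Efficient bounds have therefore relied on further relaxations. Wang and Duan~\cite{WD} found a semidefinite programming (SDP) bound $E_\eta\le\ERinf$. Lami and Regula~\cite{LR} introduced the tempered negativity $E_N^\tau$, which can exceed $\ERinf$. Both vanish on full-rank states. Wang, Jing and Zhu~\cite{WJZ} introduced a hierarchy of sets $\PPT_k$ and the logarithmic fidelity of binegativity $\EB\le\ERinf$, an SDP bound that is positive on every non-PPT state. Fang, Fawzi and Fawzi~\cite{FFF} strengthened it to measured and regularized relative entropies with respect to these sets. Their program for the regularized quantity works on many copies, and its size grows exponentially with the dimension. Ao, Philip and Streltsov~\cite{APS} showed that the limiting set $\PPT_\infty$ gives back $\ERinf$. Single-copy criteria for additivity and formulas for special families appear in Refs.~\cite{BRT,Brinster}.

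More is known about neighboring problems. The \emph{zero-error} PPT cost is efficiently computable~\cite{LMR,MSL}, but it bounds the cost considered here from above, as does the many-copy hierarchy of Ref.~\cite{PG}. The LOCC cost has been determined for qubit--qudit states~\cite{AF}, and dimension-independent estimates for it follow from Refs.~\cite{Pairing,CEMI}. Those results do not bound the PPT cost from below.

In this paper we remove the loss in the relaxation while keeping the program of polynomial size. We give SDPs, with matrices acting on one copy of the system, that approximate $\ERinf$ and a smoothed negativity rate to any inverse-polynomial accuracy. To our knowledge, no algorithm polynomial in the dimension was known for $\ERinf$ or for the regularized Rains bound. The main tool is Calder\'on's complex interpolation~\cite{Calderon,BL}. It has been used in quantum information to study R\'enyi divergences~\cite{Beigi} and trace inequalities~\cite{SBT}. Here it replaces the limit over copies by an analytic function of one variable.

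\vspace{2mm}
\emph{Static entanglement cost.}---
All systems are finite dimensional and all logarithms are natural. We assume $d_A,d_B\ge2$ and write $d=d_Ad_B$. The partial transpose on $B$ is $X^\Gamma$. A channel $\Lambda$ is a PPT operation if $\Gamma\circ\Lambda\circ\Gamma$ is also a channel. Let $\Phi_M$ be the maximally entangled state of Schmidt rank $M$. The cost $\ECP(\rho)$ is the infimum of $\limsup_n\frac1n\log M_n$ over sequences of PPT operations with $\|\Lambda_n(\Phi_{M_n})-\rho^{\ox n}\|_1\to0$. The LOCC cost $E_C\ge\ECP$ is defined likewise. With $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$, we put
\[
\ERinf(\rho)=\lim_{n\to\infty}\frac1n\min_{\sigma\ \text{PPT state}}D(\rho^{\ox n}\|\sigma).
\]

We need two sequences of norms on all complex matrices. Write $X\lhd(P,Q)$ if $\left(\begin{smallmatrix}P&X\\X^\dagger&Q\end{smallmatrix}\right)\ge0$. For $k\ge0$ define
\begin{equation}\label{eq:mu}
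\begin{aligned}
\mu_k(X)&=\min\big\{v:\ X\lhd(P_0,Q_0),\ \ \pm P_{i-1}^\Gamma\le P_i,\ \pm Q_{i-1}^\Gamma\le Q_i\ \ (1\le i\le k),\ \ \tr P_k,\tr Q_k\le v\big\},\\
\chi_k(X)&=\mu_k(X^\Gamma).
\end{aligned}
\end{equation}
They increase with $k$ to norms $\mu_\infty$ and $\chi_\infty$. On Hermitian matrices, $\chi_k$ is the hierarchy of Lami, Mele and Regula~\cite{LMR}. The sets of Ref.~\cite{WJZ} are $\PPT_k=\{\sigma\ge0:\chi_{k-1}(\sigma)\le1\}$, and $\PPT_1$ is the Rains set. In this notation, $\EB(\rho)=-\log\max_{\sigma\in\PPT_2}\|\sqrt\rho\sqrt\sigma\|_1^2$.

For any of these norms $\nu$, the \emph{smoothed rate} of a state is
\begin{equation}\label{eq:L}
L_\nu(\rho)=\inf\Big\{\limsup_{n\to\infty}\tfrac1n\log\nu(X_n):\ \|X_n-\rho^{\ox n}\|_1\to0\Big\}.
\end{equation}
The matrices $X_n$ need not be positive. We show below that $L_{\mu_\infty}=\ERinf$. We call $L_{\chi_\infty}$ the \emph{smoothed negativity rate}.

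Our program has an integer level $\ell$. Put $\theta=\ell^{-2}$, $r_0=e^{-\theta^2}$ and $r_1=e^{\theta-\theta^2}$. The variable is a Laurent polynomial $p(\zeta)=\sum_{|j|\le\ell^8}X_j\zeta^j$ with $d\times d$ complex coefficients. Define
\begin{equation}\label{eq:SDP}
\begin{aligned}
V_\ell(\rho;\nu)=\min\ \ &v\\
\text{s.t.}\ \ &p(1)=\rho,\\
&\|p(r_0\xi)\|_1\le v,\quad \nu\big(p(r_1\xi)\big)\le v\quad\text{for all $\xi\in\mathbb C$ with }\xi^{\ell^{11}}=1,
\end{aligned}
\end{equation}
and $U_\ell(\rho;\nu)=\ell^2\log V_\ell(\rho;\nu)$. For $\nu=\mu_\ell$ or $\chi_\ell$, this is an SDP with $O(\ell^{12})$ blocks of size at most $2d$. Our lower bound is
\begin{equation}\label{eq:Ebound}
E_\ell(\rho)=\max\big\{\EB(\rho),\ U_\ell(\rho;\mu_\ell)-\varepsilon_\ell,\ U_\ell(\rho;\chi_\ell)-\varepsilon_\ell\big\},
\qquad \varepsilon_\ell=\frac{81\,d\log d}{\ell}.
\end{equation}
The first entry keeps the bound faithful at every finite level.

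\begin{theorem}[Regularized lower bound on the static entanglement cost]\label{thm:main}
For every state $\rho_{AB}$ and every integer $\ell\ge10d$,
\begin{equation}\label{eq:approx}
\big|U_\ell(\rho;\mu_\ell)-\ERinf(\rho)\big|\le\varepsilon_\ell,
\qquad
\big|U_\ell(\rho;\chi_\ell)-L_{\chi_\infty}(\rho)\big|\le\varepsilon_\ell,
\end{equation}
and
\begin{equation}\label{eq:main}
E_C(\rho)\ge\ECP(\rho)\ge E_\ell(\rho)\ge\max\big\{\ERinf(\rho),\,L_{\chi_\infty}(\rho)\big\}-2\varepsilon_\ell .
\end{equation}
The bound $E_\ell(\rho)$ vanishes exactly when $\rho$ is PPT. If $\rho$ is given as a matrix with rational real and imaginary parts, then $\ERinf(\rho)$ and $L_{\chi_\infty}(\rho)$ can be computed to additive error $\varepsilon$ in time polynomial in $d$, $1/\varepsilon$ and the input length.
\end{theorem}

\textit{Sketch of proof.} Let $\nu^*(W)=\max\{|\tr WX|:\nu(X)\le1\}$. Call a family of norms, one for each bipartite system, \emph{admissible} if
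\begin{equation}\label{eq:adm}
\nu(X^\dagger)=\nu(X),\qquad \nu(X\ox Y)\le\nu(X)\nu(Y),\qquad \nu^*(X\ox Y)\le\nu^*(X)\nu^*(Y).
\end{equation}
The norms in Eq.~\eqref{eq:mu} are admissible. Let $\mathcal F$ be the space of bounded continuous matrix functions on the strip $0\le\re z\le1$ that are analytic inside it. For $0<\theta<1$, the interpolation norm between the trace norm and $\nu$ is
\begin{equation}\label{eq:interp}
\|X\|_{\nu,\theta}=\inf\big\{v:\ f\in\mathcal F,\ f(\theta)=X,\ \|f(it)\|_1\le v,\ \nu(f(1+it))\le v\ \text{ for all }t\in\mathbb R\big\}.
\end{equation}
The main step is the following single-copy formula.

\begin{theorem}[Single-copy formula]\label{thm:single}
Let $\nu$ be admissible. Let $\kappa\ge4$ satisfy $\kappa^{-1}\|X\|_1\le\nu(X)\le\kappa\|X\|_1$ for all $X$ on $AB$. Then, for every state $\rho_{AB}$ and $0<\theta\le\kappa^{-2}$,
\begin{equation}\label{eq:single}
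0\le\frac1\theta\log\|\rho\|_{\nu,\theta}-L_\nu(\rho)\le80\,\kappa(\log\kappa)\sqrt\theta .
\end{equation}
In particular $L_\nu(\rho)=\lim_{\theta\downarrow0}\theta^{-1}\log\|\rho\|_{\nu,\theta}$, and $L_\nu$ is additive on tensor products.
\end{theorem}

For the first inequality, Cauchy's formula applied to $f(z)^{\ox n}$ splits $\rho^{\ox n}$ into a part of controlled $\nu$-norm and a part of small trace norm. For the second, we take a dual function for $\|\rho\|_{\nu,\theta}$ and modify it so that it tends to the identity at a boundary point. Its tensor powers then test every sequence $X_n$ in Eq.~\eqref{eq:L}. Since $\kappa=d$ works for all our norms, an inverse-polynomial $\theta$ suffices. Making $f$ periodic and truncating its Laurent series gives Eq.~\eqref{eq:SDP}. Complete proofs are in the Supplemental Material.

We now compare with the earlier bounds. The quantities $E_\eta$ and $\EB$, and the measured and regularized relative entropies to every $\PPT_k$, are all at most $\ERinf$~\cite{WD,WJZ,FFF}. The tempered negativity and its regularization are at most $L_{\chi_\infty}$ (Lemma~\ref{lem:tempered}). Thus $E_\ell$ is at least as large as each of them, up to $2\varepsilon_\ell$. The example below shows that it can exceed all of them at once.

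The same program applies to distillation. The Rains bound is nonadditive~\cite{WD2}, and its regularization $R^\infty(\rho)=\lim_n\frac1n\min_{\sigma\in\PPT_1}D(\rho^{\ox n}\|\sigma)$ bounds the PPT distillable entanglement from above~\cite{Rains}.

\begin{proposition}\label{prop:rains}
For every state $\rho_{AB}$ and $\ell\ge10d$, we have $|U_\ell(\rho;\mu_1)-R^\infty(\rho)|\le\varepsilon_\ell$. Hence $R^\infty$ can be approximated in polynomial time in the sense of Theorem~\ref{thm:main}.
\end{proposition}

Any inverse-polynomial gap between $\max\{\ERinf,L_{\chi_\infty}\}$ and $R^\infty$ can therefore be detected in polynomial time, and such a gap certifies irreversibility. By the generalized quantum Stein's lemma~\cite{HY,Lami}, Theorem~\ref{thm:main} also gives the optimal exponent for testing $\rho^{\ox n}$ against all PPT states.

\vspace{2mm}
\emph{Dynamical entanglement cost.}---
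Let $\mathcal N$ be a point-to-point or bipartite channel, and let $E_C(\mathcal N)$ be the entanglement cost of its parallel LOCC simulation with vanishing error. Its Choi state $J_{\mathcal N}$, with each reference system held by the party who supplies that input, is obtained by applying $\mathcal N$ to locally prepared states. Hence $E_C(\mathcal N)\ge E_C(J_{\mathcal N})$~\cite{BBCW,WJZ}, and Theorem~\ref{thm:main} has the following consequence.

\begin{proposition}\label{prop:channel}
Suppose that $J_{\mathcal N}$ has local dimensions at least two and total dimension $d$. For $\ell\ge10d$,
\begin{equation}
E_C(\mathcal N)\ge E_\ell(J_{\mathcal N})\ge\EB(J_{\mathcal N}).
\end{equation}
\end{proposition}

\vspace{2mm}
\emph{Examples.}---
The dual functions in our proof can also be written down by hand. The simplest choice gives a noise-tolerant form of the tempered negativity.

\begin{proposition}\label{prop:explicit}
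Let $W$ be Hermitian with $\|W\|_\infty\le1$ and $\|W^\Gamma\|_\infty\le u\le1$. For every state $\rho$ and $s>0$,
\begin{equation}\label{eq:explicit}
L_{\chi_\infty}(\rho)\ge\frac12\log\frac{1+s^2}{u^2+s^2}-\frac{\pi}{2s}\,(1-\tr\rho W).
\end{equation}
\end{proposition}

Take two qutrits and $\Pi=\sum_i|ii\rangle\langle ii|$. Let $\omega_3=(\Pi-\Phi_3)/2$ be the state of Ref.~\cite{LR}, and let $\rho_p=(1-p)\omega_3+pI/9$. The witness $W=\Pi-\frac32\Phi_3$ from that work has $\|W\|_\infty=1$, $\|W^\Gamma\|_\infty=\frac12$ and $1-\tr\rho_pW=\frac56p$. We apply Eq.~\eqref{eq:explicit} with $s=\frac14$. We also use convexity and $D(\omega_3\|\Pi/3)=\log\frac32$. This gives
\begin{equation}
L_{\chi_\infty}(\rho_p)\ge\frac12\log\frac{17}5-\frac{5\pi}3p,
\qquad
\ERinf(\rho_p)\le(1-p)\log\frac32 .
\end{equation}
For $0<p\le1/25$ the first right-hand side exceeds the second by more than $1/100$. These states have full rank, so the tempered negativity vanishes on all their tensor powers. Once $\varepsilon_\ell\le1/200$, the bound $E_\ell(\rho_p)$ is therefore strictly above every bound in the comparison above. By additivity, the gap between $L_{\chi_\infty}$ and $\ERinf$ on $\rho_p^{\ox m}$ is at least $m/100$.

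\vspace{2mm}
\emph{Concluding remarks.}---
The regularized PPT relative entropy of entanglement, the smoothed negativity rate and the regularized Rains bound can all be approximated in polynomial time. The first two give a faithful SDP lower bound on the PPT entanglement cost that strengthens the bound of Ref.~\cite{WJZ}. Theorem~\ref{thm:single} uses no property of the partial transpose, so it applies to other admissible norms as well.

Two questions remain. The exponents in Eq.~\eqref{eq:SDP} were chosen to keep the proof short and are too large for numerical work. We do not know how far they can be lowered, or whether time polynomial in $\log(1/\varepsilon)$ is possible. Also, Eq.~\eqref{eq:L} drops the positivity of the prepared state, so our results do not decide whether $\ECP$ itself can be approximated in polynomial time.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

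\begin{center}
\large\textbf{Supplemental Material for\\ Regularized Lower Bounds on Entanglement Cost in Polynomial Time}
\end{center}

Section~\ref{sec:prelim} states the published results that we use. Section~\ref{sec:norms} establishes the properties of $\mu_k$ and $\chi_k$. Section~\ref{sec:single} proves Theorem~\ref{thm:single}. Section~\ref{sec:sdp} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:rains}. Section~\ref{sec:compare} treats the tempered negativity and proves Proposition~\ref{prop:explicit}.

\section{Notation and preliminaries}\label{sec:prelim}

For a matrix $K$ we write $\re K=(K+K^\dagger)/2$. We put $d_0=\min\{d_A,d_B\}$, so that $2d_0\le d$. Besides textbook facts, we use the following four results.

\begin{enumerate}
\item[(F1)] \emph{Duality for complex interpolation} (Ref.~\cite{Calderon}; Ref.~\cite{BL}, Corollary 4.5.2). For any norm $\nu$ on complex matrices and $0<\theta<1$,
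\[
\|X\|_{\nu,\theta}=\sup\big\{|\tr Xh(\theta)|:\ h\in\mathcal F,\ \|h(it)\|_\infty\le1,\ \nu^*(h(1+it))\le1\ \text{ for all }t\big\}.
\]
Ref.~\cite{BL} also requires the functions to vanish at infinity. Multiplying by $e^{\eta(z-\theta)^2}$ and letting $\eta\downarrow0$ shows that this changes neither side.

\item[(F2)] \emph{Zero-error cost} (Ref.~\cite{LMR}, Theorem 1). The zero-error PPT entanglement cost of a state $\sigma$ equals $\log\chi_\infty(\sigma)$. For $k\ge1$,
\[
\chi_\infty(\sigma)\le\frac{\chi_k(\sigma)}{1-(1-2/d_0)^k}.
\]

\item[(F3)] \emph{Asymptotic equipartition} (Ref.~\cite{Tom}, Sec.~6.4). If $\rho$ is a state, $\sigma\ge0$ and $R>D(\rho\|\sigma)$, then for large $n$ there are states $\rho_n\le e^{nR}\sigma^{\ox n}$ with $\|\rho_n-\rho^{\ox n}\|_1\to0$.

\item[(F4)] \emph{Smoothing} (Ref.~\cite{DR}; Ref.~\cite{BP}, Lemma C.5). If a state satisfies $\rho\le Y+\Delta$ with $Y,\Delta\ge0$ and $\tr\Delta<1$, then there is a state $\rho'\le Y/(1-\tr\Delta)$ with $\|\sqrt\rho\sqrt{\rho'}\|_1\ge1-\tr\Delta$.
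\end{enumerate}

\section{Properties of the norms and their smoothed rates}\label{sec:norms}

For $k=0$, Eq.~\eqref{eq:mu} is the usual SDP for the trace norm. Its constraints imply $P_i\ge0$ and $\tr P_{i-1}\le\tr P_i$, so $\mu_k$ increases with $k$. The choice $P_i=Q_i=\|X\|_\infty I$ is feasible. Hence $\|X\|_1\le\mu_k(X)\le d\|X\|_\infty$. Homogeneity and the triangle inequality are immediate, so the $\mu_k$ and $\chi_k$ are norms. Since $\Gamma$ preserves the Hilbert--Schmidt norm, we obtain
\begin{equation}\label{eq:equiv}
d^{-1}\|X\|_1\le\nu(X)\le d\|X\|_1\qquad\text{for }\nu\in\{\mu_k,\chi_k\},\ 0\le k\le\infty .
\end{equation}

Let $X$ be Hermitian. Then $X\lhd(P,Q)$ implies $X\lhd(Q,P)$, so we may average the two chains in Eq.~\eqref{eq:mu}. Also, $X\lhd(S,S)$ is equivalent to $\pm X\le S$. Therefore
\[
\chi_k(X)=\min\{\tr S_k:\ \pm S_{i-1}^\Gamma\le S_i\ \ (0\le i\le k),\ S_{-1}=X\},
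\]
which is the definition in Ref.~\cite{LMR}. It follows that, for every complex $X$ and $k\ge1$,
\begin{equation}\label{eq:rec}
\mu_k(X)=\min_{X\lhd(P,Q)}\max\{\chi_{k-1}(P),\chi_{k-1}(Q)\}.
\end{equation}
Put $\PPT_\infty=\bigcap_k\PPT_k$. For Hermitian $X$ and $1\le k\le\infty$, Eq.~\eqref{eq:rec} gives
\begin{equation}\label{eq:dom}
\mu_k(X)=\min\{t\ge0:\ \pm X\le t\sigma,\ \sigma\in\PPT_k\}.
\end{equation}
The case $k=\infty$ holds because the sets $\PPT_k$ are compact and nested. Applying (F2) to the positive matrices $P$ and $Q$ in Eq.~\eqref{eq:rec} gives, on all complex matrices and for $k\ge2$,
\begin{equation}\label{eq:conv}
\mu_\infty\le c_k\mu_k,\qquad\chi_\infty\le c_k\chi_k,\qquad c_k=\frac1{1-(1-2/d_0)^{k-1}} .
\end{equation}

The next lemma extends the duality arguments for multiplicativity in Refs.~\cite{WJZ,LMR} to complex matrices.

\begin{lemma}[Admissibility]\label{lem:adm}
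The families $\mu_k$ and $\chi_k$ are admissible for $0\le k\le\infty$.
\end{lemma}

\begin{proof}
The trace norm is admissible. Composition with $\Gamma$ preserves admissibility, because $\tr W^\Gamma X^\Gamma=\tr WX$. By Eq.~\eqref{eq:rec}, for finite $k$ it suffices to show that if $\nu$ is admissible, then so is
\[
\widehat\nu(X)=\min_{X\lhd(P,Q)}\max\{\nu(P),\nu(Q)\}.
\]
The relation $X\lhd(P,Q)$ is equivalent to $X^\dagger\lhd(Q,P)$, so $\widehat\nu$ is invariant under adjoints. If also $X'\lhd(P',Q')$, then $X\ox X'\lhd(P\ox P',Q\ox Q')$. Indeed, this block matrix is a principal submatrix of the tensor product of the other two. Thus $\widehat\nu$ is submultiplicative, and so is $\widehat{\nu^*}$.

It remains to prove $(\widehat\nu)^*=\widehat{\nu^*}$. The number $(\widehat\nu)^*(W)$ is the maximum of $\re\tr WX$ over Hermitian $P,Q$ in the unit ball of $\nu$ and $X\lhd(P,Q)$. Small positive multiples of $I$ for $P$ and $Q$, with $X=0$, are strictly feasible. We may therefore dualize the block constraint with a multiplier $\frac12\left(\begin{smallmatrix}Q'&-V^\dagger\\-V&P'\end{smallmatrix}\right)\ge0$. The Lagrangian is
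\[
\re\tr(W-V)X+\tfrac12\big(\tr Q'P+\tr P'Q\big).
\]
Its supremum is finite only for $V=W$, and positivity of the multiplier then means $W\lhd(P',Q')$. Since $\nu$ is invariant under adjoints, the supremum over Hermitian $P,Q$ is $\frac12(\nu^*(P')+\nu^*(Q'))$. The scaling $(P',Q')\mapsto(tP',Q'/t)$ preserves the constraint. Minimizing this mean is therefore the same as minimizing the maximum, which proves the identity.

By Eq.~\eqref{eq:conv}, the norms and their duals converge as $k\to\infty$ on each system. Hence Eq.~\eqref{eq:adm} passes to the limit.
\end{proof}

\begin{lemma}[Lower bounds on the cost]\label{lem:cost}
For every state, $\ECP(\rho)\ge\max\{L_{\mu_\infty}(\rho),L_{\chi_\infty}(\rho)\}$.
\end{lemma}

\begin{proof}
Let $\Omega=\Lambda(\Phi_M)$ for a PPT operation $\Lambda$, and put $\Lambda'=\Gamma\circ\Lambda\circ\Gamma$. Since $\pm\Phi_M^\Gamma\le I/M$, we have $\pm\Omega^\Gamma\le M\tau$, where $\tau=\Lambda'(I/M^2)$ is a PPT state. The chain $M\tau,M\tau^\Gamma,M\tau,\dots$ shows that $\chi_k(\Omega)\le M$ for all $k$. Equation~\eqref{eq:rec} with $P=Q=\Omega$ then gives $\mu_k(\Omega)\le M$. Now use the outputs of a dilution protocol as the matrices $X_n$ in Eq.~\eqref{eq:L}.
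\end{proof}

The sets $\PPT_k$ are convex, closed under tensor products, and contain the PPT states. Their elements have trace at most one. By subadditivity, the limit
\[
D_k^\infty(\rho)=\lim_{n\to\infty}\frac1n\min_{\sigma\in\PPT_k}D(\rho^{\ox n}\|\sigma)
\]
exists and equals the infimum over $n$. The first part of the next lemma adapts a standard argument~\cite{BP}. The second part is due to Ref.~\cite{APS}, and we include its short proof.

\begin{lemma}[Relative entropies as smoothed rates]\label{lem:ident}
For $1\le k\le\infty$ we have $L_{\mu_k}=D_k^\infty$. Moreover, $D_\infty^\infty=\ERinf$.
\end{lemma}

\begin{proof}
Let $\sigma\in\PPT_k$ act on $m$ copies, and let $mR>D(\rho^{\ox m}\|\sigma)$. By (F3) and Eq.~\eqref{eq:dom}, there are states $\rho_j$ with $\|\rho_j-\rho^{\ox mj}\|_1\to0$ and $\mu_k(\rho_j)\le e^{mjR}$. Appending fewer than $m$ exact copies of $\rho$ multiplies the norm by at most $d^m$. Hence $L_{\mu_k}(\rho)\le R$, and so $L_{\mu_k}\le D_k^\infty$.

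Conversely, suppose that $\|X_n-\rho^{\ox n}\|_1\to0$ and $\mu_k(X_n)\le e^{nR}$ for large $n$. Replacing $X_n$ by $\re X_n$ preserves both properties. By Eq.~\eqref{eq:dom},
\[
\rho^{\ox n}\le e^{nR}\sigma_n+|\rho^{\ox n}-X_n|\qquad\text{for some }\sigma_n\in\PPT_k .
\]
By (F4), for large $n$ there are states $\rho_n'\le2e^{nR}\sigma_n$ with $\|\rho_n'-\rho^{\ox n}\|_1\to0$. Put $\sigma_n'=(\sigma_n+I/d^n)/2\in\PPT_k$. Then $D(\rho_n'\|\sigma_n')\le nR+\log4$ and $\|\log\sigma_n'\|_\infty\le\log(2d^n)$. Together with Fannes' inequality, this gives $D(\rho^{\ox n}\|\sigma_n')\le nR+o(n)$. Hence $D_k^\infty\le L_{\mu_k}$.

For the last claim, $D_\infty^\infty\le\ERinf$ is clear. Let $\sigma\in\PPT_\infty$ act on $m$ copies, with $t=\tr\sigma>0$, and let $\eta>0$. By (F2), the zero-error cost of $\sigma/t$ is at most $-\log t$. So for large $j$ we have $(\sigma/t)^{\ox j}=\Lambda(\Phi_M)$ for a PPT operation $\Lambda$ and some $M\le(e^\eta/t)^j$. The separable state $\omega=M^{-1}\sum_i|ii\rangle\langle ii|$ satisfies $\Phi_M\le M\omega$. Thus $\sigma^{\ox j}\le e^{j\eta}\Lambda(\omega)$, and $\Lambda(\omega)$ is a PPT state. Operator monotonicity of the logarithm gives $m\ERinf(\rho)\le D(\rho^{\ox m}\|\sigma)+\eta$, which proves the reverse inequality.
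\end{proof}

\section{Single-copy formula for the smoothed rate}\label{sec:single}

In this section $\nu$ is any admissible family.

\begin{lemma}[Achievability]\label{lem:ach}
For $0<\theta<1$, we have $L_\nu(\rho)\le\theta^{-1}\log\|\rho\|_{\nu,\theta}$.
\end{lemma}

\begin{proof}
Let $(f,v)$ be feasible in Eq.~\eqref{eq:interp} for $X=\rho$, and let $R>\theta^{-1}\log v$. The function
\[
G_n(z)=f(z)^{\ox n}\,e^{nR(z-\theta)}\,\frac{e^{(z-\theta)^2}}{z-\theta}
\]
decays rapidly at both ends of the strip. Its only pole is at $\theta$, with residue $\rho^{\ox n}$. Therefore $\rho^{\ox n}=X_n-Y_n$, where
\[
X_n=\frac1{2\pi}\int_{\mathbb R}G_n(1+it)\,dt,\qquad Y_n=\frac1{2\pi}\int_{\mathbb R}G_n(it)\,dt .
\]
Put $q=ve^{-\theta R}<1$. Submultiplicativity gives $\|Y_n\|_1\le C_\theta q^n$ and $\nu(X_n)\le C_\theta q^ne^{nR}$, where $C_\theta$ depends only on $\theta$. Hence $L_\nu(\rho)\le R$.
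\end{proof}

\begin{lemma}[Analytic witnesses]\label{lem:witness}
Let $g$ be a matrix function that is continuous on $0<\re z\le1$ and analytic inside this strip. Suppose that, for real $a$ and $b$,
\[
\|g(z)\|_\infty\le1\ \text{ for all }z,\qquad \nu^*(g(1+it))\le e^{-b}\ \text{ for all }t,\qquad \limsup_{x\downarrow0}\frac{1-\re\tr\rho g(x)}x\le a .
\]
Then $L_\nu(\rho)\ge b-a$.
\end{lemma}

\begin{proof}
Let $\|X_n-\rho^{\ox n}\|_1\to0$ and put $\varphi_n(z)=\tr[X_n\,g(z)^{\ox n}]$. Then $|\varphi_n|\le\|X_n\|_1$ everywhere, and $|\varphi_n|\le\nu(X_n)e^{-nb}$ on $\re z=1$. Apply the three-lines theorem on $\eta\le\re z\le1$ and let $\eta\downarrow0$. This gives
\[
|\varphi_n(1/n)|\le\|X_n\|_1^{1-1/n}\,\nu(X_n)^{1/n}e^{-b}.
\]
On the other hand,
\[
|\varphi_n(1/n)|\ge|\tr\rho g(1/n)|^n-\|X_n-\rho^{\ox n}\|_1\ge e^{-a}-o(1).
\]
Since $\|X_n\|_1\to1$, we conclude that $\liminf_n\frac1n\log\nu(X_n)\ge b-a$.
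\end{proof}

We now turn a dual function at the interior point $\theta$ into a witness of this kind. The construction is a quantitative matrix form of the idea behind Julia's lemma on angular derivatives. We use two elementary facts.

First, if $K$ is invertible and $g=I-K^{-1}$, then $2\re K-I=K^\dagger(I-g^\dagger g)K$. Hence
\begin{equation}\label{eq:cayley}
\re K\ge\tfrac12I\iff\|I-K^{-1}\|_\infty\le1 .
\end{equation}
Any $K$ with $\re K\ge\frac12I$ is invertible, and $\|K^{-1}\|_\infty\le2$.

Second, $c(z)=\cot(\pi z/2)$ maps the open strip conformally onto the right half-plane. On its right edge, $c(1+it)=-i\tanh(\pi t/2)$. Also, $|c'(z)|\le\pi$ for $\frac12\le\re z\le1$, because $|\sin(\pi z/2)|^2\ge\frac12$ there.

\begin{lemma}\label{lem:harnack}
Let $0<\theta\le\delta\le\frac12$, $s_0=\tan(\pi\theta/2)$ and $\gamma=(1+\theta/\delta)^{-2}$. Every nonnegative harmonic function $u$ on the open strip satisfies
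\[
u(z)\ge\gamma s_0\,u(\theta)\re c(z)\qquad(\delta\le\re z<1).
\]
\end{lemma}

\begin{proof}
Use the coordinate $s=\tan(\pi z/2)$ on the right half-plane, and put $r=|s-s_0|/|s+s_0|$. Harnack's inequality gives
\[
u(z)\ge\frac{1-r}{1+r}\,u(\theta)\ge\frac{1-r^2}4\,u(\theta)=\frac{s_0\re s}{|s+s_0|^2}\,u(\theta).
\]
The identity $|\tan(x+iy)|^2=(\sin^2x+\sinh^2y)/(\cos^2x+\sinh^2y)$ shows that $|s|\ge\tan(\pi\delta/2)$. By convexity of the tangent, $s_0/|s|\le\theta/\delta$. Hence $|s+s_0|^2\le|s|^2/\gamma$. Finally, $\re s/|s|^2=\re c(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The first inequality is Lemma~\ref{lem:ach}. Put $e_\theta=\theta^{-1}\log\|\rho\|_{\nu,\theta}$. The function $f(z)=\kappa^{\theta-z}\rho$ shows that $e_\theta\le\log\kappa$. For any feasible $(f,v)$, the three-lines theorem gives $1=\|\rho\|_1\le\kappa^\theta v$. Thus $|e_\theta|\le\log\kappa$.

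\emph{Step 1: a dual function.} By (F1), there is $h\in\mathcal F$ with
\[
\|h(it)\|_\infty\le1,\qquad\nu^*(h(1+it))\le1,\qquad\tr\rho h(\theta)=e^{\theta\alpha},
\]
where $\alpha\le e_\theta$ is as close to $e_\theta$ as we wish. Replacing $h(z)$ by $\frac12(h(z)+h(\bar z)^\dagger)$, we may assume that $h$ is Hermitian on the real axis.

The hypothesis on $\kappa$ gives $\kappa^{-1}\|W\|_\infty\le\nu^*(W)\le\kappa\|W\|_\infty$. Put $\lambda=1+\log\kappa$ and $g(z)=e^{-\lambda z}h(z)$. By the three-lines theorem, $\|g(z)\|_\infty\le e^{-\re z}$. So $K(z)=(I-g(z))^{-1}$ is defined for $0<\re z\le1$, and $\re K\ge\frac12I$ by Eq.~\eqref{eq:cayley}. The matrix $K_0=K(\theta)$ is positive definite, and
\begin{equation}\label{eq:K0}
\|K_0\|_\infty\le\frac1{1-e^{-\theta}}\le\frac{1+\theta}\theta,
\qquad
\tr\rho K_0^{-1}=1-e^{-\theta(\lambda-\alpha)}\le\theta(\lambda-\alpha).
\end{equation}

\emph{Step 2: inserting a boundary pole.} Let $\delta=\sqrt\theta/\kappa$. Since $\theta\le\kappa^{-2}$, we have $\theta\le\delta\le1/16$. With $s_0$ and $\gamma$ as in Lemma~\ref{lem:harnack}, define for $\delta<\re z\le1$
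\[
\widetilde K(z)=K(z)-\gamma s_0\big(K_0-\tfrac12I\big)c(z)+\gamma s_0K_0\,c(z-\delta).
\]
Apply Lemma~\ref{lem:harnack} to $u(z)=\langle\psi|(\re K(z)-\frac12I)|\psi\rangle$ for each vector $\psi$, and extend to $\re z=1$ by continuity. We obtain
\begin{equation}\label{eq:Ktilde}
\re\widetilde K(z)\ge\tfrac12I+\gamma s_0K_0\re c(z-\delta)\ge\tfrac12I .
\end{equation}
Hence $\widetilde g=I-\widetilde K^{-1}$ is continuous on $\delta<\re z\le1$, analytic inside, and satisfies $\|\widetilde g\|_\infty\le1$.

\emph{Step 3: the right edge.} We have $s_0\le2\theta$, so $s_0\|K_0\|_\infty\le\frac52$ by Eq.~\eqref{eq:K0}. On $\re z=1$,
\[
\|\widetilde K-K\|_\infty\le s_0\|K_0\|_\infty\,|c(z-\delta)-c(z)|+\tfrac12s_0|c(z)|\le\tfrac52\pi\delta+\theta\le9\delta .
\]
Since $\widetilde g-g=K^{-1}(\widetilde K-K)\widetilde K^{-1}$, this gives $\|\widetilde g-g\|_\infty\le36\delta$. Using $e^\lambda=e\kappa$ and $36e<98$, we find
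\begin{equation}\label{eq:right}
\nu^*(\widetilde g(1+it))\le e^{-\lambda}+36\kappa\delta\le\exp(-\lambda+98\kappa^2\delta).
\end{equation}

\emph{Step 4: the slope at the pole.} For small $x>0$ the matrix $\widetilde K(\delta+x)$ is Hermitian, and it is at least $\gamma s_0c(x)K_0$ by Eq.~\eqref{eq:Ktilde}. Inversion reverses the order of positive definite matrices. With Eq.~\eqref{eq:K0} and $s_0\ge\pi\theta/2$, this gives
\begin{equation}\label{eq:slope}
1-\tr\rho\,\widetilde g(\delta+x)\le\frac{\tan(\pi x/2)}{\gamma s_0}\tr\rho K_0^{-1}\le\frac2\pi\tan\Big(\frac{\pi x}2\Big)\frac{\lambda-\alpha}\gamma .
\end{equation}

\emph{Step 5: conclusion.} By Eqs.~\eqref{eq:right} and~\eqref{eq:slope}, Lemma~\ref{lem:witness} applies to $z\mapsto\widetilde g(\delta+(1-\delta)z)$ with $b=\lambda-98\kappa^2\delta$ and $a=(\lambda-\alpha)/\gamma>0$. Letting $\alpha\to e_\theta$, we get
\[
L_\nu(\rho)\ge e_\theta-98\kappa^2\delta-(\gamma^{-1}-1)(\lambda-e_\theta).
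\]
Here $\kappa^2\delta=\theta/\delta=\kappa\sqrt\theta$. Also $\gamma^{-1}-1\le3\theta/\delta$ and $\lambda-e_\theta\le1+2\log\kappa$. The total loss is at most $(101+6\log\kappa)\kappa\sqrt\theta$. For $\kappa\ge4$ this is at most $80\kappa(\log\kappa)\sqrt\theta$, which proves Eq.~\eqref{eq:single}.

Finally, tensor products of feasible functions in Eq.~\eqref{eq:interp} show that $\|\rho\ox\sigma\|_{\nu,\theta}\le\|\rho\|_{\nu,\theta}\|\sigma\|_{\nu,\theta}$. Tensor products of feasible functions in (F1) give the reverse inequality. Additivity of $L_\nu$ follows as $\theta\downarrow0$.
\end{proof}

\section{Semidefinite programs of polynomial size}\label{sec:sdp}

The use of periodic functions in complex interpolation is classical~\cite{Cwikel}. We need a version with explicit constants.

\begin{lemma}[Discretization]\label{lem:disc}
Let $\nu$ be a norm satisfying the inequalities in Eq.~\eqref{eq:equiv}. If $\ell\ge10d$ and $\theta=\ell^{-2}$, then
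\[
\Big|U_\ell(\rho;\nu)-\frac1\theta\log\|\rho\|_{\nu,\theta}\Big|\le\frac4\ell .
\]
\end{lemma}

\begin{proof}
Write $N_0=\ell^5$, $N=\ell^8$ and $M=\ell^{11}$, and note that $\ell\ge40$. We must show that $V_\ell(\rho;\nu)$ and $\|\rho\|_{\nu,\theta}$ differ by a factor of at most $e^{4/\ell^3}$.

Let $(p,v)$ be feasible in Eq.~\eqref{eq:SDP}. A trigonometric polynomial $q$ of degree at most $N$, with values in any complex normed space, satisfies Bernstein's inequality $\sup\|q'\|\le N\sup\|q\|$. This follows from the scalar case by applying linear functionals. Every angle is within $\pi/M$ of a sampled angle. So the two constraints hold on the whole circles with $v$ replaced by $v/(1-\pi N/M)$. The function $f(z)=p(e^{\theta(z-\theta)})$ then shows that
\[
\|\rho\|_{\nu,\theta}\le\frac v{1-\pi\ell^{-3}}\le ve^{4/\ell^3}.
\]

Conversely, let $(f,v)$ be feasible in Eq.~\eqref{eq:interp} for $X=\rho$. Put
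\[
w(z)=\Big(\frac{\sinh y}y\Big)^2\ \text{ with }y=\frac{\theta(z-\theta)}2,
\qquad
F(z)=\sum_{m\in\mathbb Z}(wf)\Big(z+\frac{2\pi im}\theta\Big).
\]
The series converges locally uniformly on the closed strip. The function $F$ has period $2\pi i/\theta$, and $F(\theta)=\rho$ because $w(\theta+2\pi im/\theta)=\delta_{m0}$. The partial fraction expansion of $\coth$ gives
\[
\sum_{m\in\mathbb Z}\frac{|\sinh y|^2}{|y+i\pi m|^2}=\frac{\sinh(2\re y)}{2\re y}\qquad(\re y\neq0).
\]
On both edges $0<|2\re y|\le\theta$. Hence $F$ satisfies the two boundary bounds with $v'=v\sinh(\theta)/\theta\le ve^{\theta^2/6}$.

As a function of $\zeta=e^{\theta(z-\theta)}$, $F$ is continuous on the annulus $r_0\le|\zeta|\le r_1$ and analytic inside it. Let $\sum_jX_j\zeta^j$ be its Laurent series. Cauchy's estimates give $\|X_j\|_1\le v'r_0^{-j}$ and $\nu(X_j)\le v'r_1^{-j}$. Using the first for $j\le0$ and the second for $j>0$, we get
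\begin{equation}\label{eq:coef}
\|X_j\|_1\le d\,v'e^{-|j|/\ell^4}.
\end{equation}

Let $F_n=\sum_{|j|<n}(1-|j|/n)X_j\zeta^j$ be the Fej\'er means. They are averages of rotations of $F$, so they obey the same boundary bounds. Put
\[
p_0=\frac{NF_N-N_0F_{N_0}}{N-N_0}.
\]
This polynomial obeys the boundary bounds with $v'(N+N_0)/(N-N_0)\le v'(1+2.1\,\ell^{-3})$. Its $j$th coefficient is $X_j$ for $|j|\le N_0$, and $X_j$ times a number in $[0,1]$ otherwise. By Eq.~\eqref{eq:coef}, the matrix $\Delta=\rho-p_0(1)$ satisfies $\|\Delta\|_1\le2dv'\ell^4e^{-\ell}$. Hence
\[
\max\{\|\Delta\|_1,\nu(\Delta)\}\le2d^2v'\ell^4e^{-\ell}\le v'\ell^{-3}.
\]
So $p=p_0+\Delta$ is feasible in Eq.~\eqref{eq:SDP} with value $v'(1+3.1\,\ell^{-3})\le ve^{4/\ell^3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:rains}]
Let $\nu_k$ stand for $\mu_k$ or $\chi_k$, and put $\theta=\ell^{-2}$. By Lemma~\ref{lem:adm} and Eq.~\eqref{eq:equiv}, Theorem~\ref{thm:single} applies with $\kappa=d$. Combining it with Lemma~\ref{lem:disc} gives, for every $k$,
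\begin{equation}\label{eq:finitek}
|U_\ell(\rho;\nu_k)-L_{\nu_k}(\rho)|\le\frac{80\,d\log d+4}\ell\le\varepsilon_\ell .
\end{equation}
For $\nu_k=\mu_1$, Lemma~\ref{lem:ident} turns this into the estimate of Proposition~\ref{prop:rains}.

Now take $k=\ell$. Since $\nu_\infty\ge\nu_\ell$ on every system, Eq.~\eqref{eq:finitek} gives $L_{\nu_\infty}(\rho)\ge U_\ell(\rho;\nu_\ell)-\varepsilon_\ell$. For the other direction we need Eq.~\eqref{eq:conv} on one copy only. Replacing $f(z)$ by $c_\ell^{\theta-z}f(z)$ in Eq.~\eqref{eq:interp} shows that $\|\rho\|_{\nu_\infty,\theta}\le c_\ell^\theta\|\rho\|_{\nu_\ell,\theta}$. Moreover,
\[
(1-2/d_0)^{\ell-1}\le e^{-\ell/d_0}\le d_0/\ell\le1/20,
\]
so $\log c_\ell\le2d_0/\ell\le d/\ell$. Lemmas~\ref{lem:ach} and~\ref{lem:disc} now give
\[
L_{\nu_\infty}(\rho)\le U_\ell(\rho;\nu_\ell)+\frac{4+d}\ell\le U_\ell(\rho;\nu_\ell)+\varepsilon_\ell .
\]
With Lemma~\ref{lem:ident}, this proves Eq.~\eqref{eq:approx}.

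Wang, Jing and Zhu proved that $0\le\EB\le\ERinf$, and that $\EB(\rho)>0$ when $\rho$ is not PPT~\cite{WJZ}. Together with Eq.~\eqref{eq:approx} and Lemmas~\ref{lem:cost} and~\ref{lem:ident}, this gives Eq.~\eqref{eq:main}. It also gives faithfulness, because PPT states have zero PPT cost.

It remains to bound the running time. Choose $\ell\ge10d$ of order $d\log d/\varepsilon$ so that $\varepsilon_\ell\le\varepsilon/2$, where we may assume $\varepsilon\le1$. Write each norm constraint in Eq.~\eqref{eq:SDP} by means of Eq.~\eqref{eq:mu}, with a chain of length at most $\ell$. Eliminate $X_0=\rho-\sum_{j\ne0}X_j$, and add the constraint $v\le(\ell+4)d$, which does not change the optimum. The point
\[
X_j=0\ \ (j\ne0),\qquad P_i=Q_i=(i+2)I\ \text{ in every chain},\qquad v=(\ell+3)d
\]
satisfies every inequality with slack at least one. All coefficients have modulus at most $2e^{\ell^6}$. So the feasible set contains a ball of radius $e^{-\mathrm{poly}(\ell)}$ about this point.

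The feasible set also lies in a ball of radius $e^{\mathrm{poly}(\ell)}$. Indeed, all $P_i$ and $Q_i$ are positive with trace at most $v$, and discrete Fourier inversion gives $\|X_j\|_1\le vr_0^{-j}\le ve^{\ell^4}$. The coefficients can be computed to any number of digits in time polynomial in that number and in $\ell$. The ellipsoid method~\cite{GLS} therefore finds $V_\ell$ to any inverse-polynomial accuracy in polynomial time. Finally, $V_\ell\ge d^{-\theta}e^{-4/\ell^3}\ge\frac12$, so $U_\ell=\ell^2\log V_\ell$ can be computed to accuracy $\varepsilon/2$.
\end{proof}

\section{Comparison with the tempered negativity}\label{sec:compare}

The tempered negativity of Ref.~\cite{LR} is
\[
E_N^\tau(\rho)=\log\max\big\{\tr W\rho:\ W=W^\dagger,\ \|W^\Gamma\|_\infty\le1,\ \|W\|_\infty=\tr W\rho\big\}.
\]
If $\rho$ has full rank, the last constraint forces $W$ to be a multiple of $I$, and so $E_N^\tau(\rho)=0$. The following argument is the one used in Ref.~\cite{LR} to bound the cost.

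\begin{lemma}\label{lem:tempered}
For every state $\rho$ and $m\ge1$, we have $L_{\chi_\infty}(\rho)\ge\frac1mE_N^\tau(\rho^{\ox m})$.
\end{lemma}

\begin{proof}
By additivity of $L_{\chi_\infty}$, we may take $m=1$. For a feasible $W$ and any $X_n$,
\[
\chi_\infty(X_n)\ge\|X_n^\Gamma\|_1\ge|\tr W^{\ox n}X_n|\ge(\tr W\rho)^n\big(1-\|X_n-\rho^{\ox n}\|_1\big).
\]
Insert this into Eq.~\eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
We apply Lemma~\ref{lem:witness} to $\nu=\chi_0$, whose dual norm is $\|(\cdot)^\Gamma\|_\infty$, and to
\[
g(z)=\frac{W+s\,c(z)I}{1+s\,c(z)} .
\]
The eigenvalues of $W$ lie in $[-1,1]$ and $\re c\ge0$, so $\|g\|_\infty\le1$. On the right edge, $c=iy$ with $y$ real and $|y|\le1$. Since $W^\Gamma$ is Hermitian and $u\le1$,
\[
\|g^\Gamma\|_\infty^2\le\frac{u^2+s^2y^2}{1+s^2y^2}\le\frac{u^2+s^2}{1+s^2}.
\]
As $x\downarrow0$,
\[
1-\tr\rho g(x)=\frac{1-\tr\rho W}{1+s\cot(\pi x/2)}=\frac{\pi x}{2s}(1-\tr\rho W)+o(x).
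\]
Lemma~\ref{lem:witness} and $L_{\chi_\infty}\ge L_{\chi_0}$ give Eq.~\eqref{eq:explicit}.
\end{proof}

\end{document}
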